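\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Arbitrage-Free Fractional Brownian Markets with Jumps: the Threshold $H=2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stock price driven by fractional Brownian motion (fBm) admits arbitrage. Cheridito (2001) showed that, in the long memory range, adding an independent Brownian motion restores the semimartingale property exactly when the Hurst parameter exceeds $3/4$. We determine what can be achieved by adding an arbitrary semimartingale, which may depend on the fBm, under time varying volatility. The price can be made a semimartingale in its own filtration, and can be given a risk-neutral measure, if and only if $H>2/3$. Jumps are indispensable for this. The threshold is $3/4$ for continuous semimartingales, and it is $p/(2p-1)$ for pure jump semimartingales with $p$-summable jumps. All boundary cases are settled. For every $H>2/3$ we obtain an arbitrage-free market in which the volatility and the Hurst parameter can be estimated consistently from high frequency data, which is impossible in Cheridito's arbitrage-free model.
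\end{abstract}
\maketitle

\section{\bf Introduction}

Fractional Brownian motion (fBm) with Hurst parameter $H>\frac12$ is the standard Gaussian model of long memory. It is not a semimartingale, and a market driven by it has arbitrage opportunities; see Rogers (1997).

Several remedies are known. Cheridito (2003) imposes a waiting time between trades, and Guasoni (2006) introduces transaction costs. Elliott and van der Hoek (2003) compute gains with Wick products, whose economic meaning is disputed by Bj\"ork and Hult (2005). One can also alter the fBm, through its kernel as in Rogers (1997) or through a time change as in Jarrow and Tan (2026). The work closest to ours is Cheridito (2001), which keeps both the fBm and ordinary frictionless trading. It shows that for $H>\frac12$ the sum of an fBm and an independent Brownian motion (Bm) is a semimartingale in its own filtration if and only if $H>\frac34$. This theorem has been developed within the Gaussian class by van Zanten (2007), Cai et al.\ (2016) and Chigansky and Kleptsyna (2025).

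Lahiri and Sen (2017) want two things from a fractional market with time varying volatility: a risk-neutral measure, and an estimator of the volatility from high frequency data. They work with $H<\frac34$, obtain the first in the Wick sense, and leave jumps for future work. With ordinary trading, Cheridito's model cannot deliver both. For $H\le\frac34$ it has no risk-neutral measure. For $H>\frac34$ its law is equivalent to that of a Bm, so the fractional part cannot be estimated on a finite horizon. Fractional models with jumps have been studied by Shevchenko (2012), Mies and Podolskij (2022) and Bibinger and Sonntag (2023), who deal with solvability and inference. We know of no earlier result in which added jumps remove the arbitrage.

This paper makes three contributions. The first is that the barrier $\frac34$ can be broken. For every $H>\frac23$ we construct an arbitrarily small pure jump martingale, uncorrelated with the fBm, whose addition produces a market with a risk-neutral measure. The second is that $\frac23$ cannot be improved. No semimartingale works for $H\le\frac23$, and no continuous one works for $H\le\frac34$, whatever its volatility or leverage. The third is that the two aims of Lahiri and Sen are compatible for every $H>\frac23$.

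The number $\frac23$ has a simple explanation. At time scale $h$ the fBm travels a total distance $h^{H-1}$. Suppose that this movement reaches the price through jumps of size $u$, so that there are about $h^{H-1}/u$ of them. They contribute $uh^{H-1}$ to the quadratic variation. Each of them lets an observer forecast a move of order $h^H$, so a trader with a bounded position gains about $h^{2H-1}/u$. Both quantities must be summable over dyadic $h$. This requires $h^{2H-1}\ll u\ll h^{1-H}$, that is, $H>\frac23$.

Section \ref{sec2} sets up the market and states the main theorem. Section \ref{sec3} contains the construction and section \ref{sec4} the converse. Estimation is treated in section \ref{sec5}, and section \ref{sec6} concludes. The classical results that we quote are stated in the Appendix.

\section{\bf Model}\label{sec2}

Throughout, $\frac12<H<1$ and the horizon is $1$. The letters $c,C$ denote positive constants that may change from line to line. A \emph{basis} is a filtered space $(\Omega,\F,\FF=(\F_t)_{0\le t\le1},\PP)$ with the usual conditions, together with a two-sided Bm $W$ such that $(W_t)_{t\le0}$ is $\F_0$-measurable and $(W_t)_{0\le t\le 1}$ is an $\FF$-Bm. The fBm $B^H$ is the Mandelbrot--Van Ness transform of $W$. Thus, for bounded $f,g$ with compact support,
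\begin{gather*}
\int f\,dB^H=c_H\int_{\mathbb R}\Big(\int_s^\infty f(v)(v-s)^{H-\frac32}dv\Big)dW_s,\\
\E\Big[\int f\,dB^H\int g\,dB^H\Big]=\iint f(v)g(w)\gamma(v-w)\,dv\,dw,\qquad \gamma(x)=H(2H-1)|x|^{2H-2}.
\end{gather*}

The volatility $\sigma$ is any deterministic measurable function on $[0,1]$ with $0<\sigma_t\le\bar\sigma$. Put
\begin{equation}\label{Z}
Z_t=\int_0^t\sigma_v\,dB^H_v=\int_{-\infty}^tK(t,s)\,dW_s,\qquad K(t,s)=c_H\int_0^t\sigma_v(v-s)^{H-\frac32}1_{\{v>s\}}dv .
\end{equation}
Since $\E(Z_t-Z_s)^2\le\bar\sigma^2|t-s|^{2H}$, the process $Z$ has a continuous version and zero quadratic variation. The bond and the stock are
\begin{equation}\label{market}
P_t=\exp\Big(\int_0^tr_s\,ds\Big),\qquad S_t=S_0\exp\Big(\int_0^t\mu_s\,ds+X_t\Big),\qquad X=Z+J .
\end{equation}
Here $S_0>0$ is a constant, $r$ and $\mu$ are bounded deterministic functions, and $J$ is an $\FF$-semimartingale with $J_0=0$. The stock price of Lahiri and Sen is the case $J=0$. We write $J^c$ for the continuous martingale part of $J$, and $\Delta J$ for its jumps. No independence, integrability or absolute continuity is required of $J$.

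As in Cheridito (2001), traders observe prices. Their filtration $\FF^X$ is the usual augmentation of the one generated by $X$. A \emph{risk-neutral measure} is a probability equivalent to $\PP$ under which $S/P$ is an $\FF^X$-local martingale. Its relation to arbitrage is recalled in Appendix \ref{appD}.

\begin{theorem}\label{main}
Fix $H,\sigma,r,\mu$ as above and $1\le p\le2$. For each class in the table, the following statements are equivalent.
\begin{enumerate}
\item[(i)] On some basis there is a $J$ in the class for which $X$ is an $\FF^X$-semimartingale.
\item[(ii)] On some basis there is a $J$ in the class for which the market \eqref{market} has a risk-neutral measure.
\item[(iii)] $H>H^*$.
\end{enumerate}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}\hline
Class of semimartingales $J$ & $H^*$\\ \hline
all & $2/3$\\
continuous & $3/4$\\
$\sum_{t\le1}|\Delta J_t|^p<\infty$ a.s. & $\min\{3/4,\ p/(2p-1)\}$\\
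$\sum_{t\le1}|\Delta J_t|^p<\infty$ a.s.\ and $J^c=0$ & $p/(2p-1)$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The first row is the third row with $p=2$. The semimartingale property survives an equivalent change of measure, so (ii) implies (i).

Assume (iii). If $H>p/(2p-1)$, then $p>1$ and Theorem \ref{exist} gives (ii) with $J^c=0$ and $p$-summable jumps. If $H>\frac34$, take for $J$ an independent Bm, as in Cheridito (2001). The kernel $\sigma_v\sigma_w\gamma(v-w)$ is nonnegative definite and square integrable. By Appendix \ref{appC}, $X$ is a Bm under an equivalent measure, and Girsanov's theorem gives (ii).

That (i) implies (iii) is Theorem \ref{nonexist}. For the second row, and for the third row with $p=1$, apply it with $p=\frac32$. For the fourth row with $p=1$, apply it with an exponent close to $1$.
\end{proof}

\section{\bf Regarding jumps that remove the arbitrage, $H\in(\frac23,1)$}\label{sec3}

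\subsection{The construction}
Let $1<p\le2$ and $H>p/(2p-1)$. This inequality says exactly that we can choose $\beta$ with
\begin{equation}\label{beta}
\frac{1-H}{p-1}<\beta<2H-1 .
\end{equation}
Fix $0<\eps\le1$ and put $u_j=\eps2^{-j\beta}$ for $j\ge0$. For $f\in C[-1,1]$ and $t\in[0,1]$ define
\[
a^0_t(f)=f(t)-f(t-1),\qquad a^j_t(f)=2^{j-1}\big(f(t)-2f(t-2^{-j})+f(t-2^{1-j})\big),\quad j\ge1 .
\]
These expressions telescope:
\begin{equation}\label{tele}
\sum_{j\le L}a^j_t(f)=2^L\big(f(t)-f(t-2^{-L})\big).
\end{equation}
Define the positive intensities
\[
\lambda^{j,\pm}_t(f)=\frac{\sigma_t}{2u_j}\Big(\sqrt{1+a^j_t(f)^2}\pm a^j_t(f)\Big)=\frac{\sigma_t}{2u_j}\exp\big(\pm\operatorname{arsinh}a^j_t(f)\big).
\]
When the argument $f$ is omitted, it is $B^H$. The intensities at time $t$ then depend only on the path of $B^H$ up to $t$.

Let $\Pi^{j,\pm}$ be standard Poisson random measures on $[0,1]\times\mathbb R_+$ and let $N^\pm$ be Poisson processes of rate one. We take them independent of each other and of $W$, and let $\FF$ be the augmented filtration generated by them and $W$. Put
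\begin{gather}
N^{j,\pm}_t=\Pi^{j,\pm}\{(s,y):s\le t,\ y\le\lambda^{j,\pm}_s\},\qquad J^j_t=u_j(N^{j,+}_t-N^{j,-}_t)-\int_0^t\sigma_sa^j_s\,ds,\nonumber\\
J'=\sum_{j\ge0}J^j,\qquad J=J'+2\eps(N^+-N^-).\label{J}
\end{gather}
The term $J'$ makes the price a semimartingale. The two Poisson processes serve only to absorb its drift.

\begin{theorem}\label{exist}
The process \eqref{J} has the following properties.
\begin{enumerate}
\item[(a)] It is a purely discontinuous square integrable $\FF$-martingale, with $\E\sum|\Delta J|^p<\infty$ and $\E\sup_tJ_t^2\le C\eps$. Given $W$, it is centered and has independent increments.
\item[(b)] There is an $\FF^X$-predictable $m$ with $\E\int_0^1|m_t|dt<\infty$ such that $X_t-\int_0^tm_s\,ds$ is an $\FF^X$-martingale.
\item[(c)] The market \eqref{market} has a risk-neutral measure, under which $B^H$ is still an fBm.
\end{enumerate}
\end{theorem}

\subsection{The semimartingale property}
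\begin{proof}[Proof of (a) and (b)]
We have $u_j(\lambda^{j,+}-\lambda^{j,-})=\sigma a^j$. Hence the $J^j$ are compensated sums of jumps, also conditionally on $W$, and no two of them jump together. Since $\E|a^j_t|\le C2^{j(1-H)}$, the left inequality in \eqref{beta} gives
\[
\sum_j\E\sum_t|\Delta J^j_t|^p=\sum_ju_j^{p-1}\,\E\int_0^1\sigma_t\sqrt{1+(a^j_t)^2}\,dt\le C\sum_ju_j^{p-1}2^{j(1-H)}\le C\eps^{p-1}.
\]
These jumps are at most $\eps$ in size, so $\sum_j\E(J^j_1)^2\le C\eps$. The series for $J'$ therefore converges in the space of square integrable martingales, and (a) follows from Doob's inequality.

Put $X'=Z+J'$. The compensators in $J'$ cancel $Z$. Indeed, by \eqref{tele},
\[
X^L_t:=\sum_{j\le L}u_j(N^{j,+}_t-N^{j,-}_t)=\sum_{j\le L}J^j_t+\int f_L\,dB^H,\qquad f_L(w)=2^L\int_w^{w+2^{-L}}\sigma_s1_{[0,t]}(s)\,ds .
\]
The functions $f_L$ are bounded by $\bar\sigma$, vanish outside $[-1,1]$ and converge a.e.\ to $\sigma1_{[0,t]}$. Hence $X^L_t\to X'_t$ in $L^2$.

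Lemma \ref{score} below provides measurable processes $G^j$ with $\sup_v\E|G^j_v|\le C2^{-j(2H-1)}/u_j$. By the right inequality in \eqref{beta}, the series $G=\sigma\sum_jG^j$ converges in $L^1(dt\otimes\PP)$. Apply \eqref{ibp} to $F=\phi(X^L_{s_1},\dots,X^L_{s_d})$, with $\phi$ bounded and continuous, and let $L\to\infty$. A monotone class argument then gives
\begin{equation}\label{smooth}
\E[FZ_t]=\E\Big[F\int_0^tG_v\,dv\Big]\quad\text{for every bounded measurable functional $F$ of $X'$.}
\end{equation}
Let $m$ be the conditional expectation of $G$, under $dt\otimes\PP$, given the $\FF^{X'}$-predictable $\sigma$-field. Let $s<t$ and let $F$ be bounded and $\F^{X'}_s$-measurable. Since $J'$ is an $\FF$-martingale, \eqref{smooth} yields
\[
\E[F(X'_t-X'_s)]=\E[F(Z_t-Z_s)]=\E\Big[F\int_s^tG_v\,dv\Big]=\E\Big[F\int_s^tm_v\,dv\Big].
\]
So $X'-\int m\,dt$ is an $\FF^{X'}$-martingale. The jumps of $X$ of size $\pm2\eps$ are exactly those of $N^\pm$. Therefore $\FF^X$ is generated by the independent processes $X'$, $N^+$ and $N^-$, and (b) follows.
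\end{proof}

The lemma is Gaussian integration by parts, in the form of Stein (1981), applied to the conditional likelihood of the jumps. It is essential that the score is estimated in $L^1$.

\begin{lemma}\label{score}
Let $g_v(s)=\int_0^s\gamma(v-w)\,dw$ for $v\in[0,1]$ and $s\in[-1,1]$. Define the Stieltjes integrals
\[
G^j_v=\frac1{u_j}\int_0^1\frac{a^j_s(g_v)}{\sqrt{1+(a^j_s)^2}}\,dJ^j_s .
\]
Then $\sup_v\E|G^j_v|\le C2^{-j(2H-1)}/u_j$. Moreover, for every bounded measurable functional $F$ of $(N^{j,\pm})_{j\le L}$ and every $t\in(0,1]$,
\begin{equation}\label{ibp}
\E[FZ_t]=\E\Big[F\int_0^t\sigma_v\sum_{j\le L}G^j_v\,dv\Big].
\end{equation}
\end{lemma}

\begin{proof}
Given $W$, the expected variation measure of $J^j$ is at most $2\sigma_s(1+(a^j_s)^2)^{1/2}ds$. Hence
\begin{equation}\label{L1}
\E\big[|G^j_v|\,\big|\,W\big]\le\frac{2\bar\sigma}{u_j}\int_0^1|a^j_s(g_v)|\,ds .
\end{equation}
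For $j=0$ the integral is bounded in $v$. For $j\ge1$ and $\ell=2^{-j}$,
\[
a^j_s(g_v)=\frac1{2\ell}\int_{s-\ell}^s\big(\gamma(v-w)-\gamma(v-w+\ell)\big)dw,
\]
and so
\[
\int_0^1|a^j_s(g_v)|\,ds\le\frac12\int_{\mathbb R}|\gamma(x)-\gamma(x+\ell)|\,dx=C\ell^{2H-1}.
\]
The last integral is finite because $\frac12<H<1$, and its dependence on $\ell$ follows by scaling. This proves the first claim.

Let $\E_0$ be the expectation under which $N^{j,\pm}$, $j\le L$, are independent Poisson processes with intensities $\sigma_s/(2u_j)$. With respect to this law, Poisson processes with intensities $\lambda^{j,\pm}(f)$ have the density
\[
\mathcal L(f)=\exp\sum_{j\le L}\sum_\pm\Big(\pm\int_0^1\operatorname{arsinh}a^j_s(f)\,dN^{j,\pm}_s-\int_0^1\Big(\lambda^{j,\pm}_s(f)-\frac{\sigma_s}{2u_j}\Big)ds\Big).
\]
Thus $\E[F\mid W]=\Phi(B^H)$, where $\Phi(f)=\E_0[F\mathcal L(f)]$. The derivative of $\log\mathcal L$ in a direction $h\in C[-1,1]$ is
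\begin{equation}\label{der}
\partial_h\log\mathcal L(f)=\sum_{j\le L}\int_0^1\frac{a^j_s(h)}{\sqrt{1+a^j_s(f)^2}}\Big(dN^{j,+}_s-dN^{j,-}_s-\frac{\sigma_sa^j_s(f)}{u_j}\,ds\Big).
\end{equation}
Poisson variables have all exponential moments, so we may differentiate under $\E_0$. Hence $x\mapsto\Phi(f+xh)$ is continuously differentiable, and $\partial_h\Phi(f)=\E_0[F\mathcal L(f)\,\partial_h\log\mathcal L(f)]$. The argument for \eqref{L1} shows that this derivative is bounded uniformly in $f$.

Now take $h(s)=\E[Z_tB^H_s]=\int_0^t\sigma_vg_v(s)\,dv$. The process $B^H-hZ_t/\E Z_t^2$ is independent of $Z_t$. Conditioning on it and integrating by parts in the normal variable $Z_t$, we get
\[
\E[FZ_t]=\E[\Phi(B^H)Z_t]=\E[\partial_h\Phi(B^H)]=\E[F\,\partial_h\log\mathcal L(B^H)].
\]
By \eqref{der} and Fubini's theorem, $\partial_h\log\mathcal L(B^H)=\int_0^t\sigma_v\sum_{j\le L}G^j_v\,dv$.
\end{proof}

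\subsection{A risk-neutral measure}
\begin{proof}[Proof of (c)]
Let $S'_t=S_0\exp(\int_0^t(\mu_s-r_s)ds+X'_t)$. Since $Z$ has zero quadratic variation, $[X']=\sum(\Delta X')^2$. It\^o's formula in $\FF^{X'}$ gives
\[
\frac{dS'_t}{S'_{t-}}=(\mu_t-r_t)\,dt+dX'_t+d\sum_{s\le t}\big(e^{\Delta X'_s}-1-\Delta X'_s\big).
\]
The last sum is integrable and has an absolutely continuous $\FF$-compensator. Projecting its density as above shows that its $\FF^{X'}$-compensator is absolutely continuous too. So $dS'/S'_-=dY+b\,dt$, where $Y$ is an $\FF^{X'}$-martingale and $b$ is a finite $\FF^{X'}$-predictable process with $\E\int_0^1|b|\,dt<\infty$. By independence, $Y$ is also an $\FF^X$-martingale. Put
\[
\alpha_+=e^{2\eps}-1,\quad\alpha_-=1-e^{-2\eps},\quad \ell^+=\frac{1+\max(-b,0)}{\alpha_+},\quad \ell^-=\frac{1+\max(b,0)}{\alpha_-}.
\]
Then $\alpha_-\ell^--\alpha_+\ell^+=b$, and $\tilde S=S/P=S'e^{2\eps(N^+-N^-)}$ satisfies
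\begin{equation}\label{disc}
\frac{d\tilde S}{\tilde S_-}=dY+\alpha_+(dN^+-\ell^+dt)-\alpha_-(dN^--\ell^-dt).
\end{equation}
Consider the strictly positive $\FF^X$-local martingale
\[
D_t=\prod_\pm\exp\Big(\int_0^t\log\ell^\pm_s\,dN^\pm_s-\int_0^t(\ell^\pm_s-1)\,ds\Big).
\]
Given $W$ and the $\Pi^{j,\pm}$, the variable $D_1$ is the likelihood ratio of two Poisson processes with deterministic integrable intensities. Its conditional mean is therefore one. So $D_1\,d\PP$ is an equivalent probability, and it leaves the law of $W$ unchanged. Under it $N^\pm$ have intensities $\ell^\pm$. The process $Y$ remains a local martingale, because $D$ has finite variation and no jumps in common with $Y$. By \eqref{disc}, $\tilde S$ is a local martingale.
\end{proof}

\section{\bf On the way to the converse}\label{sec4}

\begin{theorem}\label{nonexist}
Let $1<p\le2$ and $\frac12<H\le p/(2p-1)$. On any basis, let $J$ be a semimartingale with $\sum_{t\le1}|\Delta J_t|^p<\infty$ a.s. If $J^c=0$ or $H\le\frac34$, then $X$ is not an $\FF^X$-semimartingale.
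\end{theorem}

Throughout this section we suppose that the hypotheses hold and that $X$ is an $\FF^X$-semimartingale. We first change the measure so that the expected gains of bounded strategies are bounded. We then compute the expected gain of a momentum strategy.

\subsection{A change of measure}
Let $\mathcal P$ be the $\FF^X$-predictable $\sigma$-field on $(0,1]\times\Omega$. Put $\Sigma=\sum_{t\le1}|\Delta X_t|^p$, and write $\|A\|$ for the total variation of a process $A$ on $[0,1]$.

\begin{lemma}\label{reduce}
There are a probability $\QQ\sim\PP$ and a $(\QQ,\FF)$-Bm $\tilde W$ such that
\[
X=R+M+A,\qquad R_t=\int_0^tK(t,s)\,d\tilde W_s ,
\]
where $M$ is a square integrable $(\QQ,\FF)$-martingale, $A$ is adapted, and $\|A\|,\Sigma\in L^2(\QQ)$. If $J^c=0$, then $M$ is purely discontinuous and $\E_\QQ\sum|\Delta M|^p<\infty$. Moreover, there is a finite signed measure $\nu$ on $\mathcal P$ with
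\begin{equation}\label{nu}
\int V1_{(s,t]}\,d\nu=\E_\QQ[V(R_t-R_s)]\quad\text{for all $s<t$ and bounded $\F^X_s$-measurable $V$.}
\end{equation}
\end{lemma}

\begin{proof}
We make three equivalent changes of measure, each with a bounded density with respect to the preceding one. The first has density proportional to $(1+\Sigma^2)^{-1}$. The second and third are given by Appendix \ref{appA}. The second, with resulting measure $\PP'$, puts $X$ in $\mathcal H^2(\PP',\FF^X)$. The third, with resulting measure $\QQ$, puts $J$ in $\mathcal H^2(\QQ,\FF)$. Write $J=M+A'$ for the corresponding decomposition.

By Girsanov's theorem $W=\tilde W+\int b\,dt$ on $[0,1]$, with $\tilde W$ a $(\QQ,\FF)$-Bm and $b$ predictable. We have
\[
\int_0^1|b|\,dt=\int_0^1\operatorname{sign}(b)\,dW-\int_0^1\operatorname{sign}(b)\,d\tilde W\in L^2(\QQ),
\]
because $L^2(\PP)\subset L^2(\QQ)$. By \eqref{Z},
\[
Z_t-R_t=\int_0^tK(t,s)b_s\,ds+\int_0^t\sigma_vz_v\,dv,\qquad z_v=c_H\int_{-\infty}^0(v-s)^{H-\frac32}dW_s .
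\]
For $s\ge0$ the function $K(\cdot,s)$ increases from zero and is bounded uniformly in $s$. So the first term has variation at most $C\int_0^1|b|\,dt$. The variation of the second lies in $L^2(\PP)$, since $\|z_v\|_{L^2(\PP)}=Cv^{H-1}$. Thus $A=A'+Z-R$ has the required property.

The continuous part of $[J]$ is the same under equivalent measures, so $J^c=0$ implies $M^c=0$. Also $\sum|\Delta M|^p\le2(\Sigma+\|A\|^p)$.

Finally, for $\Gamma\in\mathcal P$ put $\nu(\Gamma)=\E_\QQ[\int1_\Gamma\,dX-\int1_\Gamma\,dA]$, where the first integral is taken in $\FF^X$. If $\Gamma_k\downarrow\emptyset$, then $\int1_{\Gamma_k}dX\to0$ in $L^2(\PP')$, and hence in $L^2(\QQ)$. So $\nu$ is real valued and countably additive. Formula \eqref{nu} holds because $M$ is an $\FF$-martingale and $\F^X_s\subset\F_s$.
\end{proof}

In the rest of this section $\E$ denotes $\E_\QQ$, and $\Qb=dt\otimes\QQ$.

\subsection{A momentum strategy}
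Let $n=2^j$, $t_i=i/n$, $I_i=(t_{i-1},t_i]$ and $\eta_i=R_{t_i}-R_{t_{i-1}}$. For $u>0$ define
\[
\tau_i=\inf\{t>t_{i-1}:|X_t-X_{t_{i-1}}|>u\}\wedge t_i,\qquad \pi_n=\frac1n\sum_{i=1}^n\QQ(\tau_i<t_i).
\]
For any process $Y$ write $\delta_iY=Y_{\tau_i}-Y_{t_{i-1}}$. Let $U_i$ be $\delta_iX$ clipped to the interval $[-2u,2u]$. Because of the stopping, only a jump can make the clipping active:
\begin{equation}\label{clip}
|U_i-\delta_iX|\le(|\Delta X_{\tau_i}|-u)_+,\qquad \tau_i\in I_i .
\end{equation}

Call $\xi$ \emph{elementary} if it is the indicator of a finite union of sets $(s,t]\times\Gamma$, with $s<t$ dyadic and $\Gamma\in\F^X_s$. These unions form an algebra that generates $\mathcal P$. Given $\xi$, we consider only $n$ so large that $\xi$ takes a single value $\xi_i$ on each $I_i$, which is $\F^X_{t_{i-1}}$-measurable. The strategy is
\[
\varphi^n=\frac1{2u}\sum_{i<n}\xi_iU_i1_{I_{i+1}},\qquad|\varphi^n|\le1 .
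\]
By \eqref{nu},
\begin{equation}\label{gain}
2u\int\varphi^n\,d\nu=\sum_{i<n}\E[\xi_iU_i\eta_{i+1}]=T_1+T_2+T_3+T_4 ,
\end{equation}
where $T_1,T_2,T_3,T_4$ are obtained by replacing $U_i$ with $\delta_iR$, $\delta_iM$, $\delta_iA$ and $U_i-\delta_iX$, respectively. The term $T_1$ is the gain from long memory and $T_2$ is the effect of leverage. Lemma \ref{bounds} below estimates $\pi_n$, $T_1$, $T_3$ and $T_4$, and Lemma \ref{lev} shows that $T_2=0$.

\begin{proof}[Proof of Theorem \ref{nonexist}]
Fix $\vartheta>0$ and take $u=\vartheta n^{1-2H}$. By Lemma \ref{bounds}(c), the numbers $u^{p-1}e(u)$ are summable in $j$. Hence $\sqrt j\,u^{p-1}e(u)\to0$ along a subsequence, which does not depend on $\xi$. Along it,
\[
n^{2H-1}(|T_3|+|T_4|)\le Cn^{H-1}\sqrt j+o\big(n^{H-1}u^{1-p}\big)=o(1)+o\big(n^{H(2p-1)-p}\big)=o(1).
\]
We stay on this subsequence. From \eqref{gain} and Lemmas \ref{bounds} and \ref{lev} we obtain
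\begin{equation}\label{key}
2\vartheta\int\varphi^n\,d\nu\ge c_0-C\big(\pi_n+\Qb(\xi=0)\big)^{1/2}-o(1),\qquad \pi_n\le C\vartheta^{-q}n^{q(2H-1)-1}+o(1).
\end{equation}
Here $q=p$ if $J^c=0$ and $q=2$ otherwise. The constants $c_0$ and $C$ do not depend on $\vartheta$ or $\xi$.

\emph{Case 1: $J^c=0$ or $H<\frac34$.} Then $q(2H-1)<1$, since $p(2H-1)\le H$. So $\pi_n\to0$. With $\xi=1$, \eqref{key} shows that the total variation of $\nu$ is at least $c_0/(2\vartheta)$. Letting $\vartheta\downarrow0$ gives a contradiction.

\emph{Case 2: $H=\frac34$ and $q=2$.} Now $p\le\frac32$, $u=\vartheta n^{-1/2}$ and $\limsup\pi_n\le C\vartheta^{-2}$. Fix $\vartheta$ so large, and $\eps_0>0$ so small, that \eqref{key} gives
\begin{equation}\label{crit}
\liminf_n\int\varphi^n\,d\nu\ge\frac{c_0}{4\vartheta}\quad\text{whenever }\Qb(\xi=0)\le\eps_0 .
\end{equation}
Let $\nu=g\,\Qb+\nu_s$ be the Lebesgue decomposition on $\mathcal P$, and let $0<\eps<\min\{\eps_0,c_0/(4\vartheta)\}$. There is a predictable set of full $\Qb$-measure that is null for $|\nu_s|$. Approximating it in the measure $\Qb+|\nu_s|$, we find an elementary $\xi$ with
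\[
\Qb(\xi=0)+|\nu_s|(\xi=1)\le\eps .
\]
For $t>1/n$ we have $|\varphi^n_t|\le\xi_{t-1/n}$, and $\xi$ is left continuous. Hence $\limsup_n|\int\varphi^n\,d\nu_s|\le\eps$.

Next let $t$ be dyadic. Using \eqref{clip} and $(x-u)_+\le x^pu^{1-p}$, we get
\[
\E\Big|\int_0^t\varphi^n_s\,ds\Big|=\frac1{2un}\,\E\Big|\sum_{i<nt}\xi_iU_i\Big|\le\frac{Cn^{1-H}+(\E M_1^2)^{1/2}+\E\|A\|+u^{1-p}\,\E\Sigma}{2un}=O(n^{-1/4}).
\]
The functions $1_{(0,t]\times\Gamma}$, with $t$ dyadic and $\Gamma\in\F$, span a dense subspace of $L^1(\Qb)$. Since $|\varphi^n|\le1$, it follows that $\int\varphi^ng\,d\Qb\to0$. Thus $\limsup_n\int\varphi^n\,d\nu\le\eps$, which contradicts \eqref{crit}.
\end{proof}

\begin{lemma}\label{bounds}
Let $q=p$ if $J^c=0$, and $q=2$ otherwise. The following estimates hold for large $n$, with positive constants $c_0,C$ that do not depend on $n$, $u$ or $\xi$.
\begin{enumerate}
\item[(a)] $\pi_n\le C\,(n^{-1}u^{-q}+n^{-1}u^{-1}+n^{-2H}u^{-2})$.
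\item[(b)] $|T_1|\le Cn^{1-2H}$ and $n^{2H-1}T_1\ge c_0-C(\pi_n+\Qb(\xi=0))^{1/2}$.
\item[(c)] $|T_3|+|T_4|\le Cn^{-H}\sqrt j\,(1+e(u))$. Here $e$ is a fixed nonnegative function with $e(u)\le Cu^{1-p}$, and $\sum_kw_k^{p-1}e(w_k)<\infty$ for every geometric sequence $w_k\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $R$ is centered Gaussian, and by \eqref{Z} we have $\E(R_t-R_s)^2\le\bar\sigma^2|t-s|^{2H}$. Let $\eta_i^*=\sup_{t\in I_i}|R_t-R_{t_{i-1}}|$. Kolmogorov's continuity estimate, after rescaling, gives $\|\eta_i^*\|_{L^4}\le Cn^{-H}$.

(a) If $\tau_i<t_i$, then one of $M$, $A$ and $R$ moves by at least $u/3$ on $I_i$. We have $\sum_i\E\sup_{t\in I_i}|M_t-M_{t_{i-1}}|^q\le C$, by Doob's inequality if $q=2$ and by Appendix \ref{appB} if $J^c=0$. Apply Markov's inequality with the powers $q$, $1$ and $2$, respectively.

(b) The first bound follows from $|\delta_iR|\le\eta_i^*$. Next, $\xi_i\delta_iR=\eta_i$ unless $\xi_i=0$ or $\tau_i<t_i$. By the Cauchy--Schwarz inequality,
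\[
\Big|T_1-\sum_{i<n}\E[\eta_i\eta_{i+1}]\Big|\le Cn^{1-2H}\big(\pi_n+\Qb(\xi=0)\big)^{1/2}.
\]
We have $\eta_i=\int_0^1k_i\,d\tilde W$, where
\begin{equation}\label{ki}
k_i(s)=c_H\int_{I_i}\sigma_v(v-s)^{H-\frac32}1_{\{v>s\}}dv,\qquad 0\le k_i\le Cn^{\frac12-H}.
\end{equation}
Put $\sigma^n_i=n\int_{I_i}\sigma_v\,dv$. Then
\begin{equation}\label{klow}
k_i(s)\ge c\,n^{\frac12-H}\sigma^n_i\qquad\text{for }s\in I_{i-2}\cup I_{i-1}.
\end{equation}
Hence $\E[\eta_i\eta_{i+1}]\ge\int_{I_{i-1}}k_ik_{i+1}\,ds\ge c\,n^{-2H}\sigma^n_i\sigma^n_{i+1}$ for $2\le i<n$, and the term $i=1$ is nonnegative. The step functions $\sum_i\sigma^n_i1_{I_i}$ and $\sum_{i<n}\sigma^n_{i+1}1_{I_i}$ both converge to $\sigma$ in $L^2[0,1]$. So $n^{-1}\sum_i\sigma^n_i\sigma^n_{i+1}\to\int_0^1\sigma^2dt>0$, which proves (b).

(c) Let $\Xi=\sup_{j\ge1}j^{-1/2}n^H\max_i|\eta_i|$, where $n=2^j$. The union bound $\QQ(\Xi>x)\le\sum_j2^{j+1}e^{-cjx^2}$ shows that $\Xi\in L^2$. Clearly $|T_3|\le n^{-H}\sqrt j\,\E[\Xi\|A\|]$. By \eqref{clip},
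\[
|T_4|\le n^{-H}\sqrt j\,e(u),\qquad e(u):=\E\Big[\Xi\sum_{t\le1}(|\Delta X_t|-u)_+\Big].
\]
For $x>0$ we have $(x-u)_+\le x^pu^{1-p}$ and
\[
\sum_kw_k^{p-1}(x-w_k)_+\le x\sum_{k:\,w_k<x}w_k^{p-1}\le C'x^p,
\]
where $C'$ depends only on $p$ and the ratio of the sequence. Both claims about $e$ follow from $\E[\Xi\Sigma]<\infty$.
\end{proof}

A priori $T_2$ could be of order $n^{1/2-H}$, which is larger than $T_1$. The next lemma shows that the semimartingale property of $X$ forces all leverage to be invisible in $\FF^X$.

\begin{lemma}\label{lev}
$T_2=0$ for all $n$, $u$ and $\xi$.
\end{lemma}

\begin{proof}
By the Kunita--Watanabe decomposition, $d\langle M,\tilde W\rangle=\theta\,dt$ with $\theta\in L^2(\Qb)$. The It\^o isometry gives
\begin{equation}\label{T2}
T_2=\sum_{i<n}\E\Big[\xi_i\int_{t_{i-1}}^{\tau_i}\theta_sk_{i+1}(s)\,ds\Big].
\end{equation}
Let $\kappa_n=n^{H-\frac12}\sum_{i<n}k_{i+1}1_{I_i}$. By \eqref{ki} these deterministic functions are uniformly bounded. Along a subsequence they converge weakly in $L^2[0,1]$ to a bounded function $\kappa$. By \eqref{klow}, $\kappa\ge c\,\sigma>0$ a.e. From \eqref{T2},
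\[
\Big|n^{H-\frac12}T_2-\int\xi\theta\kappa_n\,d\Qb\Big|\le C\pi_n^{1/2}.
\]

Now choose $u=n^{-H/2}$. Then $\pi_n\to0$ by Lemma \ref{bounds}(a). By \eqref{gain} and Lemma \ref{bounds}(b),(c), together with $e(u)\le C/u$,
\[
n^{H-\frac12}|T_2|\le C\big(n^{\frac{H-1}2}+n^{\frac12-H}+n^{\frac{H-1}2}\sqrt j\,\big)\to0 .
\]
Therefore $\int\xi\theta\kappa\,d\Qb=0$ for every elementary $\xi$. Since $\kappa$ is deterministic and positive, the conditional expectation of $\theta$ given $\mathcal P$ under $\Qb$ is zero. For any $n$ and $u$, formula \eqref{T2} is the $\Qb$-integral of $\theta$ against a bounded $\mathcal P$-measurable process, so it vanishes.
\end{proof}

\section{\bf Estimating the volatility in the arbitrage-free market}\label{sec5}

We return to $\PP$ and to the market of section \ref{sec3}. Given $H>\frac23$, choose $p$ with
\begin{equation}\label{window}
\frac H{2H-1}<p<\min\Big\{2,\frac1{2H-1}\Big\}.
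\end{equation}
This is always possible. The left inequality is the same as $H>p/(2p-1)$, so Theorem \ref{exist} applies.

The stock is observed at the times $i/n$, where $n$ is now any integer. Let $y_i=\log S_{i/n}-\log S_{(i-1)/n}$. The normalized sum of squares used by Lahiri and Sen diverges here, because of the jumps. We use lagged products, as Chong et al.\ (2022) do to separate a fractional component from a Brownian one. Put
\[
C_k(t)=\sum_{1\le i\le nt-k}y_iy_{i+k},\qquad \hat H=\frac12\log_2\frac{C_1(1)+2C_2(1)+C_3(1)}{C_1(1)},\qquad \hat V_t=\frac{n^{2H-1}C_1(t)}{2^{2H-1}-1},
\]
with an arbitrary value when an expression is undefined.

\begin{theorem}\label{est}
Let $H>\frac23$, and let $J$ be given by \eqref{J} with $p$ as in \eqref{window}. Then the market has a risk-neutral measure, and
\[
\hat H\to H,\qquad\hat V_t\to\int_0^t\sigma_s^2\,ds\quad(0\le t\le1)
\]
in probability. If $\sigma$ is H\"older continuous, $H$ may be replaced by $\hat H$ in $\hat V_t$.
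\end{theorem}

\begin{proof}
Write $y_i=z_i+\zeta_i+O(1/n)$, where $z_i$ and $\zeta_i$ are the increments of $Z$ and $J$. Fix $k\in\{1,2,3\}$. The paths of $B^H$ are H\"older continuous of every order below $H$, so \eqref{beta} gives
\[
\Lambda=2(2\eps)^p+\bar\sigma\sum_ju_j^{p-1}\sup_t\sqrt{1+(a^j_t)^2}<\infty\quad\text{a.s.}
\]
Given $W$, the $\zeta_i$ are independent and centered. By Appendix \ref{appB}, $\E[|\zeta_i|^p\mid W]\le C\Lambda/n$, and
\[
\E\Big[\Big|\sum_i\zeta_i\zeta_{i+k}\Big|^p\Bigm|W\Big]\le\frac{C\Lambda^2}n,\qquad \E\Big[\Big|\sum_i\zeta_iz_{i\pm k}\Big|^p\Bigm|W\Big]\le\frac{C\Lambda}n\sum_i|z_i|^p .
\]
The terms that contain the drift are at most $Cn^{-1}(1+\sum_i|z_i|+\sum_i|\zeta_i|)$. Hence
\[
C_k(t)=\sum_{i\le nt-k}z_iz_{i+k}+O_\PP(n^{-H}+n^{-1/p}).
\]
By \eqref{window}, the remainder multiplied by $n^{2H-1}$ tends to zero at a polynomial rate. Lemma \ref{gauss} below now gives $n^{2H-1}C_k(t)\to\rho_k\int_0^t\sigma^2ds$. The two limits follow from $\rho_1=2^{2H-1}-1$ and $\rho_1+2\rho_2+\rho_3=2^{2H}\rho_1$. For H\"older $\sigma$ all errors are polynomially small, so $(\hat H-H)\log n\to0$, which justifies the substitution.
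\end{proof}

\begin{lemma}\label{gauss}
Let $\rho_k=\frac12[(k+1)^{2H}-2k^{2H}+(k-1)^{2H}]$. For fixed $k\ge1$,
\[
n^{2H-1}\sum_{i\le nt-k}z_iz_{i+k}\to\rho_k\int_0^t\sigma_s^2\,ds\quad\text{in }L^2 .
\]
The rate is polynomial if $\sigma$ is H\"older continuous.
\end{lemma}

\begin{proof}
The mean is $n^{2H-1}\sum_i\int_{I_i}\int_{I_{i+k}}\sigma_v\sigma_w\gamma(v-w)\,dw\,dv$, and $\int_{I_i}\int_{I_{i+k}}\gamma(v-w)\,dw\,dv=n^{-2H}\rho_k$. This gives the limit for continuous $\sigma$, with a polynomial rate in the H\"older case. By Schur's test these quadratic forms in $\sigma$ are bounded on $L^2[0,1]$ uniformly in $n$, so the limit holds for every bounded $\sigma$. Since $|\E z_iz_l|\le Cn^{-2H}(1+|i-l|)^{2H-2}$, the formula for Gaussian fourth moments bounds the variance by $Cn^{-1}\sum_{l=1}^nl^{4H-4}$. This tends to zero at a polynomial rate.
\end{proof}

It follows that two such markets have mutually singular price laws on $[0,1]$ if their Hurst parameters differ, or if their volatilities differ on a set of positive measure.

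\section{\bf Conclusions}\label{sec6}

We have found the exact range of Hurst parameters in which a fractional market with time varying volatility can be freed of arbitrage by adding a semimartingale. It is $H>\frac23$. For $\frac23<H\le\frac34$ the added process must have jumps, and with positive probability $\sum|\Delta J|^{3/2}=\infty$. The perturbation can be arbitrarily small, and it need not hide the volatility or the Hurst parameter from a statistician.

\subsection{Future directions}
\begin{enumerate}
\item The risk-neutral measure of section \ref{sec3} is not unique, since the constant $1$ in $\ell^\pm$ can be replaced by any positive number. How do utility based option prices in this market depend on $H$ and $\sigma$?
\item Theorem \ref{est} gives consistency only. Confidence intervals require the limit laws of $\hat H$ and $\hat V_t$.
\end{enumerate}

\subsection{Comments}
\begin{itemize}
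\item Why do second moments point to $\frac34$? In section \ref{sec3}, the expected sum of products of consecutive increments of $X'$ equals that of $Z$, and so has order $n^{1-2H}$. If the drift $m$ were in $L^2(dt\otimes\PP)$, the Cauchy--Schwarz inequality would make this sum $O(n^{-1/2})$. For $H<\frac34$ the drift is therefore integrable but not square integrable. A Bm can absorb only a drift that is square integrable in time, whereas Poisson intensities can absorb an integrable one.
\item Would L\'evy jumps do? A L\'evy process $J$ without Gaussian part can be reconstructed from the jumps of $X$, so it is an $\FF^X$-semimartingale. If $X$ were one too, then so would be $Z$, which is false. In \eqref{J} the jumps are too sparse at every scale to reveal their compensator.
\item What is assumed about information? The market is free of arbitrage for traders who observe prices. As in Cheridito's model, it has no risk-neutral measure for a trader who also observes $B^H$. Theorem \ref{nonexist} uses that $W$ is an $\FF$-Bm, so that $\FF$ contains no forecast of $B^H$ beyond its own past. We make no claim for other filtrations.
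\end{itemize}

\section{\bf Appendix}

\subsection{Making a semimartingale square integrable}\label{appA}
A semimartingale on $[0,1]$ that starts at zero belongs to $\mathcal H^2$ if it is the sum of a square integrable martingale and a predictable process whose total variation is in $L^2$. Every semimartingale on $[0,1]$ that starts at zero belongs to $\mathcal H^2$ under some equivalent probability with bounded density. This theorem is due to Bichteler and Dellacherie; see Dellacherie and Meyer (1982), Chapter VII, nos.\ 58 and 63.

\subsection{Moment inequalities}\label{appB}
Let $1<p\le2$. The Burkholder--Davis--Gundy inequality, combined with $(\sum x_i^2)^{p/2}\le\sum|x_i|^p$, gives
\[
\E\sup_{s\le v\le t}|M_v-M_s|^p\le C\,\E\sum_{s<v\le t}|\Delta M_v|^p
\]
for every purely discontinuous martingale $M$. In the same way, $\E|\sum d_i|^p\le C\sum\E|d_i|^p$ for martingale differences $d_i$.

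\subsection{Equivalence to Wiener measure}\label{appC}
Suppose that a continuous centered Gaussian process on $[0,1]$ has covariance $s\wedge t+\int_0^s\int_0^tk(v,w)\,dw\,dv$. If $k\in L^2([0,1]^2)$ is symmetric and $-1$ is not an eigenvalue of its integral operator, then the law of the process is equivalent to Wiener measure (Shepp, 1966).

\subsection{Arbitrage}\label{appD}
A risk-neutral measure excludes arbitrage, and also free lunches with vanishing risk, for all admissible self-financing strategies. Conversely, a locally bounded adapted c\`adl\`ag price that is not a semimartingale admits a free lunch with vanishing risk using simple strategies (Delbaen and Schachermayer, 1994, Theorem 7.2).

\end{document}
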